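# A short proof of the 3-approximation for the robust facility leasing problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The robust facility leasing problem (RFLE) asks for time-limited leases of facilities that serve all but at most $q$ of $n$ clients at minimum total cost. Han, Xu, Li and Zhang gave a 3-approximation algorithm for the offline problem with metric serving costs. We give a short, self-contained proof of their theorem. It works with stars, each consisting of a lease and a set of clients. We raise client budgets by the usual set cover rule and buy three leases for each star in a disjoint family of fully paid stars. One equality per star then accounts for leasing and serving together, and no linear program is needed.

**Keywords** Facility leasing problem · Outliers · Approximation algorithm · Primal–dual · Stars

## 1 Introduction

In the uncapacitated facility location problem, one opens facilities and connects every client to one of them, paying for both. For metric costs, Jain and Vazirani [8] obtained ratio 3 by a primal–dual algorithm. Charikar et al. [2] introduced the robust version, in which $q$ clients may be left unserved, and obtained the same ratio. Jain et al. [7] lowered it to 2, and Luo [9] recently to below 1.52.

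In the facility leasing problem of Anthony and Gupta [1], clients arrive over time and a facility stays open only for the length of its lease. Nagarajan and Williamson [10] gave a 3-approximation algorithm for the offline metric problem, and de Lima et al. [4] extended it to penalties. Han et al. [6] introduced the robust facility leasing problem (RFLE) and proved that it too has a 3-approximation algorithm. Theirs is the only earlier proof we know of.

In this work we give a simpler proof. The argument in [6] follows the contribution of each client to each lease. It uses two kinds of events, a step that repairs the number of outliers, and a conflict graph on the leases. It then splits each budget into a leasing part and a serving part, bounds the two costs separately, and appeals to a dual linear program. We select *stars* instead of leases, which has three effects.

- There is only one event: a star becomes fully paid. Contribution variables and the conflict graph are not needed.
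- The budgets in a fully paid star equal its leasing and serving costs together, so no budget has to be split.
- An optimal solution is itself a family of disjoint stars, so the lower bound follows by adding up their constraints.

The ingredients are known, and our contribution is the shorter argument that combines them. Stars, and the search for a best star by sorting, are taken from [7]. Our first phase is the ascent of [8] expressed in stars, and the path of three edges in Lemma 2 is also from [8]. Scanning leases from the longest and buying three copies is due to [10]. Charikar and Panigrahy [3] prune tight balls in a similar way. Guessing the most expensive lease, stopping early and paying separately for the last lease come from [2]; see [5] for partial set cover. The untripled purchase of these two leases is from [6]. The comparison through the smallest budgets also appears in [9]. No result of these papers is assumed below.

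Section 2 defines the problem. Section 3 gives the algorithm and its analysis, and Sect. 4 closes with some remarks.

## 2 Preliminaries

An instance of the RFLE has a set $F$ of facility locations, a set $D$ of $n$ clients, time periods $1,\dots,T$, and an integer $0\le q<n$. Client $j$ arrives in period $t_j$. There are $K$ lease types, with positive integer lengths $l_1,\dots,l_K$.

A *lease* is a triple $a=(i,k,s)$ of a location, a type and a starting period. It has cost $f_a=f_i^k\ge0$ and length $l_a=l_k$, and it is open during $I_a=[s,s+l_k)$. If $t_j\in I_a$, it can serve client $j$ at cost $c_{aj}=c_{ij}$, where $c$ is a metric on the locations of facilities and clients. We must buy leases and serve at least $m=n-q$ clients, minimizing the sum of the leasing and serving costs. Let $OPT$ be the minimum.

A *star* is a pair $(a,B)$, where $a$ is a lease and $B$ is a possibly empty set of clients arriving during $I_a$. Given numbers $\alpha_j$, we write $\alpha(B)=\sum_{j\in B}\alpha_j$.

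The *copies* of a lease $b=(i,k,s)$ are the leases of location $i$ and type $k$ that start at $\max\{s-l_b,1\}$, $s$ and $\min\{s+l_b,T\}$. They cost at most $3f_b$ in total, and they cover every time period in $[s-l_b,\,s+2l_b)$. Hence

$$
l_a\le l_b\ \text{ and }\ I_a\cap I_b\ne\emptyset
\quad\Longrightarrow\quad
\text{the copies of } b \text{ cover every time period in } I_a. \tag{1}
$$

## 3 A primal–dual 3-approximation algorithm on stars

We state the algorithm in Sect. 3.1, show that it can be carried out in Sect. 3.2, and bound its cost in Sect. 3.3.

### 3.1 The algorithm

The lease $g$ below is a guess for the most expensive lease of an optimal solution.

**Algorithm 1** *Run the following two phases for every lease $g$, and return the cheapest solution found.*

**Phase 1. Raising the budgets.**

*Step 1.0.* In this phase, consider only leases $a$ with $f_a\le f_g$. Put $p_g=0$ and $p_a=f_a$ for $a\neq g$. The *price* of a star is
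$$p(a,B)=p_a+\sum_{j\in B}c_{aj}.$$
Start with $J=\emptyset$ and with budget $\alpha_j=0$ for every client. A star is *tight* if $\alpha(B)=p(a,B)$.

*Step 1.1.* Raise the budgets of all clients outside $J$ at the same rate until some star $(a,B)$ with $B\not\subseteq J$ is tight. (This may hold at once. If it never happens, abandon $g$.) *Record* one such star.

*Step 1.2.* Add the clients of $B\setminus J$ to $J$ one by one, and call $(a,B)$ their *witness*. End the phase as soon as $|J|=m$. If all have been added and $|J|<m$, return to Step 1.1.

**Phase 2. Buying the leases.**

*Step 2.1.* Call a recorded star *ordinary* if it is not the last one and its lease is not $g$. Scan the ordinary stars by non-increasing lease length, and *keep* each one that shares no client with a star kept before.

*Step 2.2.* Buy $g$, the lease of the last recorded star, and the copies of the lease of every kept star. Serve each $j\in J$ by a nearest bought lease that is open at $t_j$.

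### 3.2 The analysis of feasibility and running time

In the three lemmas, $g$ is any guess that is not abandoned, and $\alpha$ denotes the final budgets.

**Lemma 1**

(a) *Every star of Phase 1 satisfies $\alpha(B)\le p(a,B)$, with equality if it is recorded.*

(b) *If $(a,B)$ is recorded and $h\in B$, then $c_{ah}\le\alpha_h$.*

(c) *If $(a,B)$ is the witness of $j$ and $h\in B$, then $\alpha_h\le\alpha_j$. Moreover, $J$ consists of $m$ clients with the smallest budgets.*

*Proof* Budgets start at zero and never decrease, and no budget in a tight star is raised. This gives (a). For (b), subtract the inequality for $(a,B\setminus\{h\})$ from the equality for $(a,B)$.

At every moment, the clients outside $J$ all have the largest budget. This gives the second claim of (c), and shows that $\alpha_h\le\alpha_j$ when $j$ enters $J$. The star $(a,B)$ is tight from then on, so neither budget changes. □

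**Lemma 2** *Every $j\in J$ is within distance $3\alpha_j$ of a bought lease that is open at $t_j$.*

*Proof* Let $(a,B)$ be the witness of $j$. If it is kept or is not ordinary, then $a$ is bought, and $c_{aj}\le\alpha_j$ by Lemma 1(b).

Otherwise it shares a client $h$ with a kept star $(b,B')$ such that $l_b\ge l_a$. Since $t_h\in I_a\cap I_b$, (1) shows that a copy of $b$ is open at $t_j$. By the triangle inequality and Lemma 1(b) and (c), its distance from $j$ is
$$
c_{bj}\le c_{aj}+c_{ah}+c_{bh}\le\alpha_j+2\alpha_h\le3\alpha_j. \qquad\square
$$

Thus Step 2.2 serves all $m$ clients of $J$.

The running time is polynomial. There are $|F|KT$ guesses, and each performs Step 1.1 at most $m$ times. To perform that step, fix a lease $a$ and the number $r=|B\setminus J|\ge1$. Among the clients arriving during $I_a$, take the $r$ nearest ones outside $J$ and all $j\in J$ with $\alpha_j>c_{aj}$. No star with this $a$ and $r$ becomes tight before the resulting star $(a,B)$, which does so when the rising budget reaches $(p(a,B)-\alpha(B\cap J))/r$. It suffices to minimize this value over $a$ and $r$. Each step multiplies a common denominator by at most $n$, so the numbers have polynomial length.

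If $T$ is given in binary, use only leases starting at arrival times for the guesses and for Phase 1. Nothing is lost, since a lease of an optimal solution can be postponed until its first client arrives.

### 3.3 The analysis of the approximation ratio

**Lemma 3** *The solution built for $g$ costs at most $3\alpha(J)+2f_g$.*

*Proof* A kept star $(b,B)$ is ordinary, so $B\subseteq J$ and $p_b=f_b$. By Lemma 1(a), buying the copies of $b$ and serving $B$ costs at most
$$
3f_b+\sum_{j\in B}c_{bj}\le 3p(b,B)=3\alpha(B).
$$
The kept stars have disjoint client sets, and every other client $j\in J$ costs at most $3\alpha_j$ by Lemma 2. These costs add up to at most $3\alpha(J)$. The two remaining leases cost at most $f_g$ each. □

**Theorem 4** *Algorithm 1 is a polynomial-time 3-approximation algorithm for the RFLE with metric serving costs.*

*Proof* Fix an optimal solution, let $J^*$ be the set of clients it serves, and let $g$ be its most expensive lease. Its leases divide $J^*$ into disjoint stars. All of them are stars of Phase 1 for this guess, and their total price is $OPT-f_g$.

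While $|J|<m\le|J^*|$, one of these stars has a client outside $J$ and so bounds the rise in Step 1.1. Hence $g$ is not abandoned. By Lemma 1(c) and (a),
$$
\alpha(J)\le\alpha(J^*)\le OPT-f_g .
$$
By Lemma 3, the returned solution costs at most $3(OPT-f_g)+2f_g\le3\,OPT$. □

## 4 Discussions

Theorem 4 is the main theorem of Han et al. [6], with the same ratio, the same assumptions and no extra outliers. Taking $q=0$ recovers the ratio of [10], and taking $T=K=1$ recovers the ratio of [2] for robust facility location.

The factor 3 arises in two places: a kept star pays for three leases, and a client outside the kept stars pays for at most three edges. No client pays for both, which is why the factors do not multiply. It would be interesting to know whether an equally short argument can avoid the guess or give a smaller ratio.

## References

1. Anthony, B.M., Gupta, A.: Infrastructure leasing problems. In: Proceedings of IPCO, pp. 424–438 (2007)
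2. Charikar, M., Khuller, S., Mount, D.M., Narasimhan, G.: Algorithms for facility location problems with outliers. In: Proceedings of SODA, pp. 642–651 (2001)
3. Charikar, M., Panigrahy, R.: Clustering to minimize the sum of cluster diameters. J. Comput. Syst. Sci. **68**, 417–441 (2004)
4. de Lima, M.S., San Felice, M.C., Lee, O.: Facility leasing with penalties. arXiv:1610.00575 (2016)
5. Gandhi, R., Khuller, S., Srinivasan, A.: Approximation algorithms for partial covering problems. J. Algorithms **53**, 55–84 (2004)
6. Han, L., Xu, D., Li, M., Zhang, D.: Approximation algorithms for the robust facility leasing problem. Optim. Lett. (2018). doi:10.1007/s11590-018-1238-x
7. Jain, K., Mahdian, M., Markakis, E., Saberi, A., Vazirani, V.V.: Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP. J. ACM **50**, 795–824 (2003)
8. Jain, K., Vazirani, V.V.: Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. J. ACM **48**, 274–296 (2001)
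9. Luo, H.: Exact-quota facility location: a transfer framework and three approximation guarantees. arXiv:2611.18262 (2026)
10. Nagarajan, C., Williamson, D.P.: Offline and online facility leasing. Discrete Optim. **10**, 361–370 (2013)
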